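\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fluc}{\mathrm{FluctuationError}}
\newcommand{\ab}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\gb}{\mathbf{g}}
\newcommand{\qb}{\mathbf{q}}\newcommand{\rb}{\mathbf{r}}\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}\newcommand{\xb}{\mathbf{x}}\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Bb}{\mathbf{B}}\newcommand{\Db}{\mathbf{D}}\newcommand{\Hb}{\mathbf{H}}
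\newcommand{\Ib}{\mathbf{I}}\newcommand{\Kb}{\mathbf{K}}\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Pb}{\mathbf{P}}\newcommand{\Qb}{\mathbf{Q}}\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Xb}{\mathbf{X}}\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bepsilon}{\boldsymbol{\epsilon}}

\begin{document}

\title{A Short Proof of the Fluctuation Bound for Multi-Pass SGD\\ in the Interpolation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For interpolating least squares, the excess risk of multi-pass stochastic gradient descent (SGD) is that of gradient descent (GD) plus a fluctuation error. The main theorem of Zou, Wu, Braverman, Gu and Kakade (2022) bounds this error for sub-Gaussian data with covariance $\Hb$, any number of iterations $t$, and any stepsize up to $c/\tr(\Hb)$. We give a short proof. It reduces the dynamics to one linear inequality in $\RR^n$, where $n$ is the sample size, and the only result it quotes is the standard concentration inequality for sample covariances. The resulting bound is stronger than the original: two of its three terms and a factor $\log t$ disappear. The proof also covers the whole stated range of stepsizes and distributions, which the original argument covers only in part.
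\end{abstract}

\section{Introduction}

\emph{Multi-pass stochastic gradient descent} (SGD) repeatedly samples from a fixed training set. For least squares its mean is the path of \emph{gradient descent} (GD), so the statistical cost of sampling is a variance, called the \emph{fluctuation error}. Suppose that $n$ sub-Gaussian examples, with population covariance $\Hb$ and empirical covariance $\bSigma$, are interpolated by the minimum-norm solution $\hat\wb$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Hb$. The main theorem of \citet[Theorem 4.2]{zou2022} states that, for a stepsize $\eta\le c/\tr(\Hb)$ and any index $k^\dagger$, with probability $1-1/\mathrm{poly}(n)$ the fluctuation error after $t$ steps is at most a constant times
\begin{equation}\label{eq:original}
\bigg[\log(t)\bigg(\frac{\tr(\Hb)\log n}{t}+\frac{k^\dagger\log^{5/2}n}{n^{1/2}t}\bigg)+\frac{\eta\log^{5/2}n}{n^{1/2}}\sum_{i>k^\dagger}\lambda_i\bigg]\cdot\min\big\{\|\hat\wb\|_2^2,\ t\eta\|\hat\wb\|_{\bSigma}^2\big\}.
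\end{equation}
Their proof follows an error covariance matrix under three tensor operators. It uses eight lemmas in addition to quoted concentration results.

We prove the theorem with three short lemmas, and with the whole bracket in \eqref{eq:original} replaced by $(\tr(\Hb)+\lambda_1\log n)/t$. The proof rests on the following observations.
\begin{itemize}[leftmargin=*]
\item One norm on sequences, the sum plus the time-weighted maximum, controls the last iterate and is submultiplicative under convolution. Applied to the squared residual of each example, it removes time from the problem and leaves an inequality $\rb\le\gb+\Kb\rb$ in $\RR^n$. A single estimate on GD then bounds every coefficient in the proof.
\item Up to a constant, $\Hb$ is dominated by $\bSigma+\tr(\Hb)\Ib/n$. The noise of SGD points along training examples, and these always satisfy $\xb_i^\top\bSigma^\dagger\xb_i\le n$. The two factors of $n$ cancel. Hence there is no need to study the eigenvectors or the eigenvalue tail of the Gram matrix, and $k^\dagger$ never appears.
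\item The inequality $\rb\le\gb+\Kb\rb$ is solved by adding up its rows. Equal weights suffice when $\eta\max_i\|\xb_i\|_2^2$ is small. Unequal weights extend the argument to all $\eta\le c/\tr(\Hb)$, where individual SGD steps may be expansive.
\end{itemize}
For completeness we also give a half-page proof of the companion risk bound for GD, under the side conditions discussed after Theorem~\ref{thm:gd}.

\paragraph{Notations.}
Fix any $p\ge1$, the degree of the polynomial in the failure probability. We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on $p$, and $f\eqsim g$ if also $g\lesssim f$. Between self-adjoint operators, $\lesssim$ refers to the positive semidefinite order $\preceq$. Between vectors in $\RR^n$ or $n\times n$ matrices, $\le$ is entrywise. The pseudoinverse of $\bSigma$ is $\bSigma^\dagger$, and $\|\vb\|_{\Hb}^2=\vb^\top\Hb\vb$.

\section{Related Work}

\paragraph{Risk Bounds for Multi-Pass SGD.}
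The comparison of SGD with GD through a martingale expansion appears in \citet{lin2017} and \citet{pillaud2018}. So does the comparison of regularized population and empirical covariances, a standard device in kernel regression \citep{caponnetto2007}. We use both. After \citet{zou2022}, finer fluctuation estimates were obtained for sketched power-law models by \citet{lin2025}; see \citet{chen2026} for mini-batches. The former work uses Gaussian data and decaying stepsizes capped by the inverse of the largest squared feature norm. We know of no other proof of \eqref{eq:original} in its stated generality.

\paragraph{Last-Iterate Convergence.}
For noiseless least squares, \citet{varre2021} proved a last-iterate rate of order $\log(t)/t$. \citet{derezinski2026} obtained the optimal rate $1/t$, using a leave-one-out identity and complex analysis. For smooth convex losses, see \citet{attia2025} and \citet{schliserman2026}. In our setting such results concern the training loss. The theorem of \citet{derezinski2026} is about random positive contractions, which here means $\eta\max_i\|\xb_i\|_2^2\le1$. We use none of these results.

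\paragraph{Origins of the Tools.}
Scalar convolution equations describe the loss of SGD in high-dimensional limits \citep{paquette2021,paquette2022}. Our starting point is a finite-sample inequality of this kind with one coordinate per example. Convolution norms that combine a sum with a weighted supremum are classical in renewal theory \citep{chover1973}. Bounding a maximum over the powers of an operator by a square function goes back to \citet{stein1961}. The union bound over subsets of the sample is familiar from covariance estimation \citep{adamczak2010}, and the weighting of rows is a form of Schur's test. Our contribution is the reduction that lets these tools prove the theorem.

\section{Problem Setup}

Let $(\xb_i,y_i)_{i=1}^n$ be independent copies of $(\xb,y)$, where $y\in\RR$ and $\xb$ lies in a separable Hilbert space of dimension $d\le\infty$. Let $\Hb=\EE[\xb\xb^\top]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and trace $\tau:=\tr(\Hb)\in(0,\infty)$. The \emph{excess risk} of $\wb$ is $\cE(\wb)=\frac12\|\wb-\wb^*\|_{\Hb}^2$, where $\wb^*$ minimizes the population square loss.

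\paragraph{Multi-Pass SGD.}
With indices $i_0,i_1,\dots$ drawn independently and uniformly from $\{1,\dots,n\}$,
\[
\wb_{t+1}=\wb_t-\eta\,\xb_{i_t}(\xb_{i_t}^\top\wb_t-y_{i_t}),\qquad \wb_0=\mathbf 0.
\]
We write $\EE_{\mathrm{SGD}}$ for the expectation over these indices.

\paragraph{GD.}
The full-batch iterates with the same stepsize are
\[
\hat\wb_{t+1}=\hat\wb_t-\frac{\eta}{n}\sum_{i=1}^n\xb_i(\xb_i^\top\hat\wb_t-y_i),\qquad\hat\wb_0=\mathbf 0.
\]

\paragraph{Notations and Assumptions.}
Let $\Xb$ have rows $\xb_i^\top$ and let $\yb=(y_i)_{i=1}^n$. Put
\[
\bSigma=n^{-1}\Xb^\top\Xb,\qquad \Bb=\Ib-\eta\bSigma,\qquad \hat\wb=(\Xb^\top\Xb)^\dagger\Xb^\top\yb,\qquad\bepsilon=\yb-\Xb\wb^*.
\]
The range of $\bSigma$ is finite-dimensional and contains $\hat\wb$ and every $\xb_i$. The assumptions are those of \citet{zou2022}.

\begin{assumption}\label{assump}
We refer to the following conditions.
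\begin{enumerate}[label=\Alph*.,itemsep=0pt]
\item The coordinates of $\Hb^{-1/2}\xb$ in an eigenbasis of $\Hb$ are independent and $1$-sub-Gaussian.
\item $y=\langle\wb^*,\xb\rangle+\xi$, where $\xi$ is independent of $\xb$, with mean $0$ and variance $\sigma^2$.
\item $\wb^*\sim\mathcal N(\mathbf 0,\omega^2\Ib)$, independently of the features and the noise.
\item $\xb_i^\top\hat\wb=y_i$ for all $i$.
\end{enumerate}
\end{assumption}

The fluctuation bound uses condition A only through its consequence
\begin{equation}\label{eq:subg}
\EE\exp\langle\vb,\xb\rangle\le\exp\big(\tfrac12\EE\langle\vb,\xb\rangle^2\big)\quad\text{for all }\vb.
\end{equation}
This property is preserved by bounded linear maps and by concatenating independent vectors. Any other fixed sub-Gaussian constant would change only the constants below.

\section{Main Results}

We begin with the decomposition of \citet[Theorem 4.1]{zou2022}.

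\begin{theorem}[Risk decomposition]\label{thm:decomp}
Under Assumption \ref{assump}D,
\[
\EE_{\mathrm{SGD}}[\cE(\wb_t)]=\cE(\hat\wb_t)+\Fluc(\wb_t),
\]
where $\Fluc(\wb_t)=\frac12\EE_{\mathrm{SGD}}\|\wb_t-\hat\wb_t\|_{\Hb}^2\ge0$.
\end{theorem}

The main theorem bounds the second term.

\begin{theorem}[Fluctuation error bound]\label{thm:main}
There is $c>0$, depending only on $p$, with the following property. Under Assumption \ref{assump}A, for every $n\ge1$, with probability at least $1-(2n)^{-p}$ over $\Xb$,
\[
\Fluc(\wb_t)\lesssim\frac{\tr(\Hb)+\lambda_1\log n}{t}\cdot\min\big\{\|\hat\wb\|_2^2,\ t\eta\|\hat\wb\|_{\bSigma}^2\big\}
\]
holds simultaneously for all $t\ge1$, all $0<\eta\le c/\tr(\Hb)$ and all labels satisfying Assumption \ref{assump}D.
\end{theorem}

\paragraph{Comparison with Existing Results.}
Since $\lambda_1\le\tr(\Hb)$, for $n,t\ge2$ this bound is at most a constant times the first term of \eqref{eq:original}. It therefore implies \eqref{eq:original} for every $k^\dagger$. For $n=1$ the fluctuation error is zero. For $t=1$ the factor $\log t$ in \eqref{eq:original} must be read as a positive constant, since otherwise $k^\dagger=d$ makes the bound vanish. With that reading, this case follows too.

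The original proof also uses three things that its hypotheses do not supply. Its lemma on the optimization error assumes $\eta\lesssim1/(\tau\log t)$. The same lemma uses $\frac1n\sum_i\|\xb_i\|_2^2\,\xb_i\xb_i^\top\lesssim\tau\bSigma$. For linearly independent examples this means $\max_i\|\xb_i\|_2^2\lesssim\tau$, which fails by a factor $\log n$ for Gaussian data with $\lambda_1\eqsim\tau$. Finally, it treats the law of the Gram matrix as rotation invariant, which holds for Gaussian data but does not follow from condition A. Our proof needs none of the three.

\medskip
Any risk bound for GD now yields one for SGD. The following one is known, and Theorem~\ref{thm:main} does not depend on it.

\begin{theorem}[GD risk]\label{thm:gd}
Let Assumptions \ref{assump}A, B and C hold, let $\kappa$ be a sufficiently large absolute constant, and fix $\eta>0$ and $t\ge1$. Put
\[
k^*=\min\Big\{k:\kappa n\lambda_{k+1}\le\frac{n}{\eta t}+\sum_{i>k}\lambda_i\Big\},\qquad\tilde\lambda=\frac n{\eta t}+\sum_{i>k^*}\lambda_i,
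\]
and suppose $k^*\le n/\kappa$. With probability at least $1-5e^{-n/\kappa}$, if $\eta\|\bSigma\|_2\le1$ then
\[
\EE_{\wb^*,\bepsilon}[\cE(\hat\wb_t)]\lesssim G_t:=\omega^2\bigg(\frac{\tilde\lambda^2}{n^2}\sum_{i\le k^*}\frac1{\lambda_i}+\sum_{i>k^*}\lambda_i\bigg)+\sigma^2\bigg(\frac{k^*}{n}+\frac{n}{\tilde\lambda^2}\sum_{i>k^*}\lambda_i^2\bigg).
\]
\end{theorem}

\citet[Theorem 4.3]{zou2022} state this bound with $\kappa=1$, with no restriction on $k^*$, and for $\eta<1/\lambda_1$. In that form it is false (Appendix~\ref{app:example}). The conditions on $k^*$ above come from the ridge regression theory of \citet{tsigler2023}, which their proof invokes. The same side conditions appear in \citet{wu2025}, who also remove the prior.

\begin{corollary}\label{cor}
Let Assumptions \ref{assump}A--D hold, with $\eta\le c/\tr(\Hb)$ and $k^*\le n/\kappa$. With probability at least $1-(2n)^{-p}-5e^{-n/\kappa}$,
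\[
\EE_{\mathrm{SGD},\wb^*,\bepsilon}[\cE(\wb_t)]\lesssim G_t+\eta\big(\tr(\Hb)+\lambda_1\log n\big)\big(\omega^2\tr(\Hb)+\sigma^2\big).
\]
\end{corollary}

Unlike the corresponding term of \citet[Corollary 4.4]{zou2022}, the last term does not grow with $t$.

\section{Overview of the Proof Technique}

This section proves Theorem~\ref{thm:decomp} and derives Theorem~\ref{thm:main} from three lemmas, which are proved in Appendix~\ref{app:fluc}. In the first two subsections the sample is fixed and $\EE$ means $\EE_{\mathrm{SGD}}$.

\subsection{Risk Decomposition: Proof of Theorem \ref{thm:decomp}}

Let $\bzeta_k=(\xb_{i_k}\xb_{i_k}^\top-\bSigma)(\wb_k-\hat\wb)$, a martingale difference sequence. By interpolation, $\wb_{k+1}-\hat\wb=\Bb(\wb_k-\hat\wb)-\eta\bzeta_k$, and GD obeys the same recursion without $\bzeta_k$. Therefore
\begin{equation}\label{eq:expansion}
\hat\wb_k-\hat\wb=-\Bb^k\hat\wb,\qquad \wb_k-\hat\wb_k=-\eta\sum_{s<k}\Bb^{k-1-s}\bzeta_s.
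\end{equation}
In particular $\EE\wb_t=\hat\wb_t$, and expanding the square proves the theorem.\qed

\subsection{Bounding the Fluctuation Error: Proof of Theorem \ref{thm:main}}

The first lemma contains all that we need about the sample.

\begin{lemma}\label{lem:sample}
Under Assumption \ref{assump}A, with probability at least $1-(2n)^{-p}$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Hb\lesssim\bSigma+(\tau/n)\Ib$;
\item $\tr(\bSigma)\lesssim\tau$ and $\max_i\|\xb_i\|_2^2\lesssim\tau+\lambda_1\log n$;
\item $\|\Xb\vb\|_4^2\lesssim\sqrt n\,\|\vb\|_{\bSigma}^2+\tau\|\vb\|_2^2$ for all $\vb$.
\end{enumerate}
\end{lemma}

We work on this event. By (ii), $\mathbf 0\preceq\Bb\preceq\Ib$ once $c$ is small enough.

\paragraph{Removing time.}
For a nonnegative sequence $f=(f_k)_{k=0}^t$, define
\[
N(f)=S(f)+M(f),\qquad S(f)=\sum_{k=0}^tf_k,\qquad M(f)=\max_{0\le k\le t}(k+1)f_k.
\]
Let $(f*h)_k=\sum_{s<k}f_{k-1-s}h_s$. Clearly $S(f*h)\le S(f)S(h)$. Writing $k+1=(k-s)+(s+1)$ gives $M(f*h)\le M(f)S(h)+S(f)M(h)$. So the monotone norm $N$ satisfies $N(f*h)\le N(f)N(h)$.

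Martingale differences are orthogonal, and a variance is at most a second moment. Thus \eqref{eq:expansion} gives, for every vector $\qb$,
\[
\EE\langle\qb,\wb_k-\hat\wb_k\rangle^2\le\frac{\eta^2}{n}\sum_{j=1}^n\sum_{s<k}(\qb^\top\Bb^{k-1-s}\xb_j)^2\;\EE\langle\xb_j,\wb_s-\hat\wb\rangle^2.
\]
The inner sum is a convolution. Define
\[
\Gamma(\qb,\vb)=N\big(k\mapsto(\qb^\top\Bb^k\vb)^2\big)=\Gamma(\vb,\qb),\qquad r_j=N\big(k\mapsto\EE\langle\xb_j,\wb_k-\hat\wb\rangle^2\big).
\]
Each $r_j$ is finite, because there are finitely many SGD paths of length $t$. Applying $N$ yields
\begin{equation}\label{eq:master}
N\big(k\mapsto\EE\langle\qb,\wb_k-\hat\wb_k\rangle^2\big)\le\frac{\eta^2}{n}\sum_{j=1}^n\Gamma(\qb,\xb_j)\,r_j.
\end{equation}
By \eqref{eq:expansion}, $\EE\langle\xb_i,\wb_k-\hat\wb\rangle^2=(\xb_i^\top\Bb^k\hat\wb)^2+\EE\langle\xb_i,\wb_k-\hat\wb_k\rangle^2$. Taking $\qb=\xb_i$ in \eqref{eq:master} therefore gives
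\begin{equation}\label{eq:linear}
\rb\le\gb+\Kb\rb,\qquad\text{where}\quad g_i=\Gamma(\xb_i,\hat\wb),\quad K_{ij}=\frac{\eta^2}{n}\Gamma(\xb_i,\xb_j).
\end{equation}
The quantity $\Gamma$ involves only GD. We bound it as follows.

\begin{lemma}\label{lem:gamma}
Suppose $\mathbf 0\preceq\Bb\preceq\Ib$. Let $\vb$ lie in the range of $\bSigma$, and let $(\qb_l)$ be a countable family with $\sum_l\qb_l\qb_l^\top\preceq\alpha\bSigma+\beta\Ib$, where $\alpha,\beta\ge0$. Then
\[
\eta\sum_l\Gamma(\qb_l,\vb)\le4\alpha\min\big\{\|\vb\|_2^2,\ t\eta\|\vb\|_{\bSigma}^2\big\}+4\beta\,\vb^\top\bSigma^\dagger\vb.
\]
\end{lemma}

\paragraph{Passing to the population risk.}
Write $\Hb=\sum_l\qb_l\qb_l^\top$. We have $\xb_j^\top\bSigma^\dagger\xb_j\le n$, since the left side is $n$ times a diagonal entry of the projection $\Xb(\Xb^\top\Xb)^\dagger\Xb^\top$. So Lemmas \ref{lem:sample}(i) and \ref{lem:gamma} give
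\[
\eta\sum_l\Gamma(\qb_l,\xb_j)\lesssim\|\xb_j\|_2^2+\tau=:a_j.
\]
Sum \eqref{eq:master} over $\qb=\qb_l$ and use $tf_t\le N(f)$ to obtain
\begin{equation}\label{eq:population}
t\cdot\Fluc(\wb_t)\lesssim\frac\eta n\,\ab^\top\rb.
\end{equation}

\paragraph{Solving the linear inequality.}
We add the rows of \eqref{eq:linear} with the following weights.

\begin{lemma}\label{lem:weights}
On the event of Lemma~\ref{lem:sample}, if $\eta\le c/\tau$ with $c$ small enough, there is a nonnegative $\bb\in\RR^n$ with $\|\bb\|_\infty\le2\|\ab\|_\infty$ and $\Kb\bb\le\bb-\ab/2$.
\end{lemma}

(If $\eta\max_i\|\xb_i\|_2^2\le1/8$, the constant vector $b_i=\|\ab\|_\infty$ works, because by Lemma~\ref{lem:gamma} row $i$ of $\Kb$ sums to at most $4\eta\|\xb_i\|_2^2$. Lemma~\ref{lem:sample}(iii) is needed only for larger stepsizes.)

Since $\Kb$ is symmetric and $\rb$ is nonnegative, \eqref{eq:linear} gives $\bb^\top\rb\le\bb^\top\gb+(\bb-\ab/2)^\top\rb$. That is, $\ab^\top\rb\le2\bb^\top\gb$. By Lemma~\ref{lem:gamma} with $\qb_i=\xb_i/\sqrt n$ and $\vb=\hat\wb$,
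\[
\frac\eta n\,\ab^\top\rb\le4\|\ab\|_\infty\cdot\frac\eta n\sum_{i=1}^ng_i\le16\|\ab\|_\infty\min\big\{\|\hat\wb\|_2^2,\ t\eta\|\hat\wb\|_{\bSigma}^2\big\}.
\]
Finally, $\|\ab\|_\infty\lesssim\tau+\lambda_1\log n$ by Lemma~\ref{lem:sample}(ii). With \eqref{eq:population}, this proves Theorem~\ref{thm:main}.\qed

\subsection{Bounding the Risk of GD: Outline for Theorem \ref{thm:gd}}

Following \citet{ali2019} and \citet{zou2022}, we compare the spectral filters of GD with those of ridge regression. We then bound the two resulting traces directly, using $\Hb\lesssim\bSigma+(\tilde\lambda/n)\Ib$, so that no risk bound for ridge regression has to be quoted. The proof is in Appendix~\ref{app:gd}.

\section{Conclusion and Discussion}

The fluctuation bound for multi-pass SGD follows from one linear inequality for the residuals of the training examples. The bound depends on the population covariance only through its trace and its largest eigenvalue, and one stepsize restriction serves for all horizons. The argument leaves two questions open.

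\paragraph{Varying stepsizes.} The convolution structure comes from the constant stepsize. A version of Lemma~\ref{lem:weights} for decaying schedules might remove the cap on the stepsize in \citet{lin2025}.

\paragraph{Sampling without replacement.} Under random reshuffling the vectors $\bzeta_k$ are no longer martingale differences, so \eqref{eq:master} would need a substitute.

\appendix

\section{Lemmas for the Fluctuation Error}\label{app:fluc}

\subsection{Proof of Lemma \ref{lem:sample}}

We quote one standard result, which the original proof also uses.

\begin{theorem}[{\citealp[Theorem 9]{koltchinskii2017}}]\label{thm:KL}
Let $\zb_1,\dots,\zb_m$ be i.i.d.\ centered vectors in a separable Hilbert space that satisfy \eqref{eq:subg} and have trace-class covariance $\bLambda$. Let $u\ge1$ and $\Delta=\tr(\bLambda)+u\|\bLambda\|_2$. With probability at least $1-e^{-u}$,
\[
\Big\|\sum_{i=1}^m\zb_i\zb_i^\top-m\bLambda\Big\|_2\le C_0\Big(\sqrt{m\|\bLambda\|_2\,\Delta}+\Delta\Big),
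\]
where $C_0$ is an absolute constant.
\end{theorem}

Take $\zb_i=(u\Hb+\tau\Ib)^{-1/2}\xb_i$, for which $\|\bLambda\|_2\le1/u$ and $\Delta\le2$. For a fixed set $J$ of $m$ indices, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:relative}
\pm\Big(\sum_{i\in J}\xb_i\xb_i^\top-m\Hb\Big)\preceq2C_0\big(1+\sqrt{m/u}\big)(u\Hb+\tau\Ib).
\end{equation}
Next take $m=1$ and $\zb_1=(\Lb\xb_1,\dots,\Lb\xb_n)$ for a fixed bounded operator $\Lb$. With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:trace}
\tr(\Lb\bSigma\Lb^\top)=\|\zb_1\|_2^2/n\lesssim(1+u/n)\tr(\Lb\Hb\Lb^\top).
\end{equation}
Set $\ell=(p+2)\log(2n)$, so that $1\le\ell\lesssim\sqrt n$.

\emph{Part (i).} Define the constant $\varepsilon>0$ by $2C_0(\varepsilon+\sqrt\varepsilon)=1/2$. If $\varepsilon n\ge\ell$, then \eqref{eq:relative} with $m=n$ and $u=\varepsilon n$ gives $\Hb-\bSigma\preceq\frac12\Hb+\frac{\tau}{2\varepsilon n}\Ib$, except with probability $e^{-\ell}$. Otherwise $n\lesssim1$, and (i) follows from $\Hb\preceq\tau\Ib$.

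\emph{Part (ii).} The trace bound is \eqref{eq:trace} with $\Lb=\Ib$ and $u=\ell$. Now apply \eqref{eq:relative} to every nonempty $J$, with $m=|J|$ and $u=m\log(en/m)+\ell\ge m$. There are at most $(en/m)^m$ sets of size $m$. So, except with probability $ne^{-\ell}$, for all $J$ and $\vb$,
\begin{equation}\label{eq:subsets}
\frac1m\sum_{i\in J}(\xb_i^\top\vb)^2\lesssim\Big(\log\frac{en}m+\frac\ell m\Big)\|\vb\|_{\Hb}^2+\frac\tau m\|\vb\|_2^2.
\end{equation}
The case $m=1$ gives the bound on $\|\xb_i\|_2^2$.

\emph{Part (iii).} The $m$-th largest of the numbers $(\xb_i^\top\vb)^2$ is at most the average of the $m$ largest, so it obeys the bound \eqref{eq:subsets}. Take the Euclidean norm over $m=1,\dots,n$. Since $\sum_m\log^2(en/m)\le n\int_0^1\log^2(e/s)\,ds=5n$ and $\sum_mm^{-2}\le2$, we get
\[
\|\Xb\vb\|_4^2\lesssim(\sqrt n+\ell)\|\vb\|_{\Hb}^2+\tau\|\vb\|_2^2.
\]
Now use $\ell\lesssim\sqrt n$ and (i). The total failure probability is at most $(n+2)e^{-\ell}\le(2n)^{-p}$.\qed

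\subsection{Proof of Lemma \ref{lem:gamma}}

Let $\Db_0=\Ib$ and $\Db_k=(k+1)\Bb^k-k\Bb^{k-1}$ for $k\ge1$. By telescoping and Cauchy--Schwarz, for $k\le t$,
\[
(k+1)(\qb^\top\Bb^k\vb)^2=\frac1{k+1}\Big(\sum_{s=0}^k\qb^\top\Db_s\vb\Big)^2\le\sum_{s=0}^t(\qb^\top\Db_s\vb)^2.
\]
All these operators commute with $\bSigma$, so
\[
\sum_l\Gamma(\qb_l,\vb)\le\vb^\top(\alpha\bSigma+\beta\Ib)\bPsi\vb,\qquad\text{where}\quad\bPsi=\sum_{k=0}^t(\Bb^{2k}+\Db_k^2).
\]
Consider an eigenvalue $\mu>0$ of $\bSigma$ and put $\theta=1-\eta\mu\in[0,1)$. The corresponding eigenvalue of $\Db_k$ is $\theta^k-k(1-\theta)\theta^{k-1}$. Both terms of this difference lie in $[0,1]$, being binomial probabilities, and each sums over $k\ge0$ to $1/(1-\theta)$. Hence the eigenvalue of $\bPsi$ is at most
\[
\min\{2(t+1),\ 3/(1-\theta)\}\le4\min\{t,\ 1/(\eta\mu)\}.
\]
Expanding $\vb$ in eigenvectors of $\bSigma$ finishes the proof.\qed

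\subsection{Proof of Lemma \ref{lem:weights}}

Let $\Pb$ project onto the eigenspaces of $\bSigma$ with eigenvalue above $\tau/\sqrt n$. Put $\xb_i'=\Pb\xb_i$ and $\xb_i''=\xb_i-\xb_i'$; both lie in the range of $\bSigma$. Since $\Pb$ commutes with $\Bb$, we have $\langle\xb_i,\Bb^k\xb_j\rangle=\langle\xb_i',\Bb^k\xb_j'\rangle+\langle\xb_i'',\Bb^k\xb_j''\rangle$. Thus
\[
\Kb\le\Kb'+\Kb'',\qquad K'_{ij}=\frac{2\eta^2}n\Gamma(\xb_i',\xb_j'),\quad K''_{ij}=\frac{2\eta^2}n\Gamma(\xb_i'',\xb_j'').
\]
By the choice of the threshold, Lemma~\ref{lem:sample}(iii) gives, for all $\vb$,
\begin{equation}\label{eq:split}
\|\Xb\Pb\vb\|_4^2\lesssim\sqrt n\,\|\vb\|_{\bSigma}^2,\qquad\|\Xb(\Ib-\Pb)\vb\|_4^2\lesssim\tau\|\vb\|_2^2.
\end{equation}
The second bound, at $\vb=\xb_i''$, gives $\|\xb_i''\|_2^4\lesssim\tau\|\xb_i''\|_2^2$, so $\|\xb_i''\|_2^2\lesssim\tau$. Sum the first bound over an orthonormal basis of the range of $\Pb$. By the triangle inequality, the vector $(\|\xb_i'\|_2^2)_{i=1}^n$ has Euclidean norm $\lesssim\sqrt n\tr(\bSigma)$. As $a_i=\|\xb_i'\|_2^2+\|\xb_i''\|_2^2+\tau$, it follows that $\|\ab\|_2\lesssim\sqrt n\,\tau$.

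By Lemma~\ref{lem:gamma} with $\qb_j=\xb_j''/\sqrt n$, row $i$ of $\Kb''$ sums to at most $8\eta\|\xb_i''\|_2^2$, which is at most $1/2$ for small $c$. Being symmetric with nonnegative entries, $\Kb''$ then has norm at most $1/2$ on both $\ell_\infty$ and $\ell_2$. Define $\bb=\sum_{m\ge0}(\Kb'')^m\ab$. This vector is nonnegative, and
\[
\Kb''\bb=\bb-\ab,\qquad\|\bb\|_\infty\le2\|\ab\|_\infty,\qquad\|\bb\|_2\le2\|\ab\|_2\lesssim\sqrt n\,\tau.
\]
By Cauchy--Schwarz and \eqref{eq:split}, for all $\vb$,
\[
\frac1n\sum_{j=1}^nb_j\langle\xb_j',\vb\rangle^2\le\frac1n\|\bb\|_2\|\Xb\Pb\vb\|_4^2\lesssim\tau\|\vb\|_{\bSigma}^2.
\]
So Lemma~\ref{lem:gamma} with $\qb_j=\sqrt{b_j/n}\,\xb_j'$ gives $(\Kb'\bb)_i\lesssim\eta\tau\|\xb_i'\|_2^2\le c\,a_i$. For small $c$ we get $\Kb'\bb\le\ab/2$, and hence $\Kb\bb\le\ab/2+(\bb-\ab)=\bb-\ab/2$.\qed

\section{The Risk of Early-Stopped GD}\label{app:gd}

\subsection{Proof of Theorem \ref{thm:gd}}

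We may assume $n\ge\kappa$, since otherwise the probability bound is vacuous. Let $(\vb_i)$ be an orthonormal eigenbasis of $\Hb$, and let $\Qb$ project onto the span of $(\vb_i)_{i>k^*}$. Put $\rho=\tilde\lambda/n$ and $\Rb=\bSigma+\rho\Ib$. For large $\kappa$, the following three statements hold together with probability at least $1-5e^{-n/\kappa}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Hb\preceq\kappa\Rb$, and hence $\lambda_i\vb_i^\top\Rb^{-1}\vb_i\le\kappa$. To see this, apply Theorem~\ref{thm:KL} to $\zb_i=(\Hb+\kappa\rho\Ib)^{-1/2}\xb_i$ with $m=n$ and $u=n/\kappa$. Here $\|\bLambda\|_2\le1$ and $\Delta\le k^*+2n/\kappa\le3n/\kappa$, so $\Hb-\bSigma\preceq\frac12(\Hb+\kappa\rho\Ib)$.
\item $\sum_{i>k^*}\|\vb_i\|_{\bSigma}^2\lesssim\sum_{i>k^*}\lambda_i$ and $\sum_{i>k^*}\lambda_i\|\vb_i\|_{\bSigma}^2\lesssim\sum_{i>k^*}\lambda_i^2$. These are \eqref{eq:trace} with $u=n$, for $\Lb=\Qb$ and $\Lb=\Hb^{1/2}\Qb$.
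\item Every nonzero eigenvalue $\mu$ of $\bSigma$ satisfies $\mu+1/(\eta t)\gtrsim\rho$. Here we use \citet[Lemma 9 of the arXiv version]{bartlett2020}, applied to the features $\Qb\xb_i$. It states that under condition A there is an absolute $C_1\ge1$ such that, with probability at least $1-2e^{-n/C_1}$,
\[
\Xb\Qb\Xb^\top\succeq\Big(C_1^{-1}\sum_{i>k^*}\lambda_i-C_1n\lambda_{k^*+1}\Big)\Ib.
\]
As $\Xb\Xb^\top\succeq\Xb\Qb\Xb^\top$ and $\lambda_{k^*+1}\le\rho/\kappa$, we get $\mu+1/(\eta t)\ge(1/C_1-C_1/\kappa)\rho$.
\end{enumerate}
For such $\mu$, the inequalities $\eta\mu\le1$ and $\rho\ge1/(\eta t)$, together with (c), give
\[
(1-\eta\mu)^t\le\frac1{1+\eta t\mu}\le\frac\rho{\mu+\rho},\qquad\frac{1-(1-\eta\mu)^t}{\mu}\le\min\Big\{\eta t,\frac1\mu\Big\}\lesssim\frac1{\mu+\rho}.
\]
Since $\hat\wb_t-\wb^*=-\Bb^t\wb^*+n^{-1}(\Ib-\Bb^t)\bSigma^\dagger\Xb^\top\bepsilon$, it follows that
\begin{align*}
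2\,\EE_{\wb^*,\bepsilon}[\cE(\hat\wb_t)]&=\omega^2\tr(\Hb\Bb^{2t})+\frac{\sigma^2}n\tr\big(\Hb\bSigma^\dagger(\Ib-\Bb^t)^2\big)\\
&\lesssim\omega^2\rho^2\tr(\Hb\Rb^{-2})+\frac{\sigma^2}n\tr(\Hb\bSigma\Rb^{-2})\\
&=\omega^2\sum_i\|\rho\Rb^{-1}\vb_i\|_{\Hb}^2+\frac{\sigma^2}n\sum_i\lambda_i\vb_i^\top\bSigma\Rb^{-2}\vb_i.
\end{align*}
For $i\le k^*$, (a) gives
\[
\|\rho\Rb^{-1}\vb_i\|_{\Hb}^2\lesssim\rho^2\vb_i^\top\Rb^{-1}\vb_i\lesssim\rho^2/\lambda_i,\qquad\lambda_i\vb_i^\top\bSigma\Rb^{-2}\vb_i\le\lambda_i\vb_i^\top\Rb^{-1}\vb_i\lesssim1.
\]
For $i>k^*$, use (a) with $\rho\Rb^{-1}=\Ib-\Rb^{-1}\bSigma$ and $\bSigma\Rb^{-1}\bSigma\preceq\bSigma$:
\[
\|\rho\Rb^{-1}\vb_i\|_{\Hb}^2\lesssim\lambda_i+\|\vb_i\|_{\bSigma}^2,\qquad\lambda_i\vb_i^\top\bSigma\Rb^{-2}\vb_i\le\rho^{-2}\lambda_i\|\vb_i\|_{\bSigma}^2.
\]
Summing over $i$ and applying (b) gives the bound $G_t$.\qed

\subsection{The Need for a Side Condition}\label{app:example}

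Take Gaussian features with $d=n+1$ and $\Hb=\Ib/d$. Let $\omega=\sigma=1$ and let $\eta$ be a small constant. With $\kappa=1$ we would have $k^*=0$ and $G_t\le2$ for all $t$. As $t\to\infty$, however, the noise contributes $\frac12\tr((\Zb\Zb^\top)^{-1})$ to the risk of GD, where $\Zb=\sqrt d\,\Xb$ is a standard Gaussian matrix. The first diagonal entry of $(\Zb\Zb^\top)^{-1}$ is the inverse squared distance from the first row of $\Zb$ to the span of the others, so it has law $1/\chi_2^2$. It exceeds any given constant with a positive probability that does not depend on $n$. Thus the bound with $\kappa=1$ cannot hold for every $t$ with probability $1-1/\mathrm{poly}(n)$.

\section{Proof of Corollary \ref{cor}}

On the event of Lemma~\ref{lem:sample} we have $\eta\|\bSigma\|_2\le1$. By interpolation,
\[
\EE_{\wb^*,\bepsilon}\|\hat\wb\|_{\bSigma}^2=n^{-1}\EE_{\wb^*,\bepsilon}\|\yb\|_2^2=\omega^2\tr(\bSigma)+\sigma^2\lesssim\omega^2\tau+\sigma^2.
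\]
This event depends only on $\Xb$, so we may average the bound of Theorem~\ref{thm:main} over $\wb^*$ and $\bepsilon$, using the second term of the minimum. Theorems~\ref{thm:decomp} and~\ref{thm:gd} then give the claim.\qed

\end{document}
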